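# Invariant Monotonicity and Invexity of Non-Lipschitz Functions: An Exact Regularity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jabarootian and Zafarani proved that invexity, preinvexity and invariant monotonicity of Clarke's subdifferential are equivalent for a locally Lipschitz function $f$, under Assumptions A and C and continuity of the kernel $\eta$ in its second argument. We determine how far Lipschitz continuity of $f$ can be traded for regularity of $\eta$. Let $\mu$ and $\omega$ be concave local moduli of continuity of $f$ and of $\eta(x,\cdot)$, the latter locally uniform in $x$, and put $\omega^*(h)=\inf_{s>0}\{s+\omega(hs)^2/s\}$. Under Assumptions A and C, the equivalence holds for all such pairs, on all open or closed invex subsets of Banach spaces, if and only if $\liminf_{h\downarrow0}\mu(h\omega^*(h))/h=0$. For Hölder exponents $\alpha$ of $f$ and $\beta\le 1/2$ of $\eta$, this reads $\alpha+\beta>1$. For $\beta<1/2$ the counterexamples are defined on a whole reflexive space. On open subsets of $\mathbb R^n$, invexity and preinvexity are equivalent for every real-valued lower semicontinuous function, under Assumption C and continuity of $\eta(x,\cdot)$ alone.

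**Mathematics Subject Classifications.** 26B25, 49J52, 90C30, 49J40

**Key words:** invariant monotone map, invex function, preinvex function, Clarke's subdifferential, modulus of continuity

## 1. Introduction

Convexity of a function can be recognized from the monotonicity of its subdifferential. Correa et al. (1994) established this for lower semicontinuous functions on any Banach space. In the invex functions of Hanson (1981) and the preinvex functions studied by Weir and Mond (1988), the difference $x-y$ is replaced by a kernel $\eta(x,y)$. Mohan and Neogy (1995) found a condition on the kernel, Assumption C below, under which differentiable invex functions are preinvex. Yang et al. (2003) related both notions to invariant monotonicity of the gradient. Jabarootian and Zafarani (2006, Theorem 3.2) proved the three properties equivalent for locally Lipschitz functions on Banach spaces, under Assumptions A and C and continuity of $\eta$ in its second argument. Liu and Yang (2009) extended their work to $(\rho,\theta)$-invexity, and Soleimani-damaneh (2012) treated limiting subdifferentials in Asplund spaces. These extensions also concern locally Lipschitz functions.

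Without Lipschitz continuity, subgradients may exist only near a given segment and may be unbounded, so the oscillation of the kernel matters. We find the exact balance between the regularity of $f$ and that of $\eta$. Theorem 3.1 proves the equivalence under one condition on the two moduli of continuity, with no loss in the constant of strong invexity. Theorem 4.1 gives a counterexample, on a closed invex set, for every pair of moduli that violates the condition. Theorem 5.1 shows that on open subsets of $\mathbb R^n$ the equivalence of invexity and preinvexity needs no modulus at all. We end with an application to variational-like inequalities.

Several ideas come from earlier work. The penalization in Lemma 3.1 is modelled on the mean value inequality of Clarke and Ledyaev (1994) and on the weak decrease principles in Clarke et al. (1998). Lemma 3.2 is an analogue, for a variable direction, of the subderivative inequality of Jules and Lassonde; see Lassonde (2013). Trading regularity of a solution against regularity of the coefficients is familiar for viscosity solutions; see Crandall et al. (1987) and Lions and Seeger (2023). The additional feature here is that $\eta(x,\cdot)$ has straight trajectories, which leads to the function $\omega^*$.

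## 2. Preliminaries

Let $X$ be a real Banach space, $K\subset X$ non-empty, and $\eta:K\times K\to X$. Throughout, $K$ is *invex*: $y+\lambda\eta(x,y)\in K$ for $x,y\in K$ and $\lambda\in[0,1]$. A function $f:K\to\mathbb R$ is extended by $+\infty$ outside $K$. We always assume that the extension is lower semicontinuous on an open set containing $K$. This holds if $f$ is lower semicontinuous on $K$ and $K$ is open or closed.

**ASSUMPTION A.** $f(y+\eta(x,y))\le f(x)$ for all $x,y\in K$.

**ASSUMPTION C.** For all $x,y\in K$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**DEFINITION 2.1.** For $y\in K$ and $v\in X$, put
$$f'(y;v)=\liminf_{h\downarrow0}\frac{f(y+hv)-f(y)}h,$$
$$f^\uparrow(y;v)=\sup_{\delta>0}\ \limsup_{\substack{w\to y,\ f(w)\to f(y)\\ h\downarrow0}}\ \inf_{\|v'-v\|\le\delta}\frac{f(w+hv')-f(w)}h .$$
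Clarke's subdifferential is $\partial^cf(y)=\{\xi\in X^*:\langle\xi,v\rangle\le f^\uparrow(y;v)\text{ for all }v\}$.

Much as in Lassonde (2013), $\partial$ denotes any subdifferential with the following two properties.

- **(S1)** $\partial f\subset\partial^cf$.
- **(S2)** If $g$ is convex and Lipschitz and $y\in K$ is a local minimizer of $f+g$, then there is $\xi\in\partial f(y)$ such that $-\xi$ is a subgradient of $g$ at $y$.

Examples are $\partial^c$ in any Banach space and the limiting subdifferential in an Asplund space. The set $\{y:\partial f(y)\ne\emptyset\}$ is dense in $K$. To see this, apply Ekeland's principle to $f+k\|\cdot-z\|$ on a small closed ball about $z\in K$, with $k$ large, and use (S2).

**DEFINITION 2.2.** Let $\sigma\in\mathbb R$. The inequalities below are required for all $x,y\in K$, $\xi\in\partial f(x)$, $\zeta\in\partial f(y)$ and $\lambda\in[0,1]$ that occur in them.

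1. $f$ is *$\sigma$-invex* if $\langle\zeta,\eta(x,y)\rangle+\sigma\|\eta(x,y)\|^2\le f(x)-f(y)$.
2. $\partial f$ is *$\sigma$-invariant monotone* if
$$\langle\zeta,\eta(x,y)\rangle+\langle\xi,\eta(y,x)\rangle\le-\sigma\big(\|\eta(x,y)\|^2+\|\eta(y,x)\|^2\big).$$
3. $f$ is *$\sigma$-preinvex* if
$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y)-\sigma\lambda(1-\lambda)\|\eta(x,y)\|^2.$$

We omit the prefix when $\sigma=0$. The strong notions correspond to $\sigma>0$.

**DEFINITION 2.3.** A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $\omega$ and $\mu$ be moduli.

1. $\eta$ is *of class $\omega$* if for each $x_0,z_0\in K$ there is $L$ such that
$$\|\eta(x,z)-\eta(x,z')\|\le L\omega(\|z-z'\|)$$
for all $x\in K$ near $x_0$ and $z,z'\in K$ near $z_0$.
2. $f$ is *of class $\mu$* if for each $z_0\in K$ there is $L$ such that $|f(z)-f(z')|\le L\mu(\|z-z'\|)$ for all $z,z'\in K$ near $z_0$.

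For $\mu$ we also admit the degenerate choice $\mu(0)=0$, $\mu(r)=+\infty$ for $r>0$, which puts no further restriction on $f$.

A modulus is non-decreasing, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. Define
$$\omega^*(h)=\inf_{s>0}\Big\{s+\frac{\omega(hs)^2}{s}\Big\},\qquad h\ge0 .$$

**CONDITION T.** $\displaystyle\liminf_{h\downarrow0}\frac{\mu(h\,\omega^*(h))}{h}=0$.

**LEMMA 2.1.** *The function $\omega^*$ is non-decreasing, $\omega^*(h)/h$ is non-increasing, and $\omega^*(h)\to0$ as $h\downarrow0$. On $(0,\infty)$ it is either identically zero or everywhere positive. Moreover,*
$$\omega^*(h)\le2\omega(h\omega^*(h)).\tag{2.1}$$

*Proof.* Monotonicity is clear, and $\limsup_{h\downarrow0}\omega^*(h)\le s$ for every $s>0$. Substituting $r=hs$ gives $\omega^*(h)/h=\inf_{r>0}\{r/h^2+\omega(r)^2/r\}$, which is non-increasing. The two monotonicity properties give the alternative. If $\omega^*(h)>0$, the choice $s=\omega^*(h)/2$ yields $\omega^*(h)^2\le4\omega(h\omega^*(h)/2)^2$, and (2.1) follows. □

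**EXAMPLE 2.1.**

1. If $\mu(r)=r$, Condition T holds for every $\omega$.
2. Let $\mu(r)=r^\alpha$ and $\omega(r)=r^\beta$ with $\alpha,\beta\in(0,1]$. For $\beta\le1/2$ we have $\omega^*(h)=c_\beta h^{\beta/(1-\beta)}$ with $c_\beta>0$, so Condition T means $\alpha+\beta>1$. For $\beta>1/2$ we have $\omega^*=0$, so it always holds.
3. Let $\mu(r)=r\log^\gamma(1/r)$ and $\omega(r)=\log^{-\kappa}(1/r)$ near $0$, with $\gamma,\kappa>0$. For small $h$ we have $2\omega(h^2)\le\omega^*(h)\le2\omega(h)$: treat $s\ge h$ and $s<h$ separately for the lower bound, and take $s=\omega(h)$ for the upper bound. So Condition T means $\kappa>\gamma$.

**LEMMA 2.2.** *If $G:[0,T]\to\mathbb R$ is lower semicontinuous and its lower right Dini derivative $D_+G$ is non-positive on $[0,T)$, then $G(T)\le G(0)$.*

*Proof.* For $\varepsilon>0$, the set $\{t:G(t)\le G(0)+\varepsilon t\}$ is closed and contains $0$. The hypothesis on $D_+G$ forces its largest element to be $T$. □

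## 3. Invexity and Invariant Monotonicity under Condition T

This section proves that Condition T is sufficient. We first show that a bound on subgradients controls $f$ at a point within distance of order $h\omega^*(h)$ of $z+h\eta(x,z)$.

**LEMMA 3.1.** *Let $\eta$ be of class $\omega$ and satisfy Assumption C. Let $x,z\in K$, $v=\eta(x,z)$ and $a<b$. Suppose that*
$$\langle\xi,\eta(x,w)\rangle\le a\quad\text{for all }w\in K\text{ near }z\text{ and all }\xi\in\partial f(w).\tag{3.1}$$
*Then there are $M\ge1$ and $h_0>0$ such that, whenever $0<h<h_0$ and $0<\varepsilon\le1$, some $w\in K$ satisfies*
$$\|w-z-hv\|\le Mh(\omega^*(h)+\varepsilon),\qquad f(w)\le f(z)+bh+2|b|h^2 .$$

*Proof.* Write $W=\eta(x,\cdot)$. Choose $R>0$ and $L,N\ge1$ such that the closed ball $B$ with centre $z$ and radius $3R$ has these properties:

- $f$ is lower semicontinuous and bounded below on $B$;
- on $K\cap B$, (3.1) holds, $\|W\|\le N$, and $\|W(w)-W(w')\|\le L\omega(\|w-w'\|)$.

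Choose $\bar\lambda\in(0,1/2]$ and $\delta>0$ such that $\bar\lambda N\le R$ and
$$b(1-t)-\delta N>a\qquad(0\le t\le\bar\lambda).\tag{3.2}$$

*Step 1.* Let $y\in K$, $\|y-z\|\le R$, $0<r\le R$, $0<\lambda\le\bar\lambda$ and $4L\lambda\omega(r)\le r$. We claim that some $y'\in K$ satisfies
$$\|y'-y-\lambda W(y)\|<r,\qquad f(y')\le f(y)+b\lambda.\tag{3.3}$$

Put $y_t=y+tW(y)$ and $c=2L\omega(r)$, so that $c\lambda\le r/2$. Choose $k$ with $kr/2>f(y)-\inf_Bf+|b|\lambda$, and set
$$G(w,t)=k\big(\|w-y_t\|-ct\big)^+-bt,\qquad g(w)=\min_{0\le t\le\lambda}G(w,t).$$
The function $G$ is jointly convex and $k$-Lipschitz in $w$. Hence $g$ is convex and Lipschitz. Also $g(y)\le0$. By Ekeland's principle there is $y'\in K\cap B$ that minimizes $f+g+\delta\|\cdot-y'\|$ on $B$ and satisfies
$$f(y')+g(y')\le f(y).\tag{3.4}$$

Let $t\in[0,\lambda]$ satisfy $g(y')=G(y',t)$. By (3.4) and the choice of $k$,
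$$\|y'-y_t\|<ct+r/2\le r.$$
In particular $y'$ is interior to $B$. By (S2), there is $\xi\in\partial f(y')$ such that $-\xi$ is a subgradient of $g+\delta\|\cdot-y'\|$ at $y'$.

Suppose $t<\lambda$. For small $\tau>0$, the number $t'=t+\tau(1-t)$ is at most $\lambda$. Assumption C gives $y_{t'}=y_t+\tau W(y_t)$. Since $\|W(y')-W(y_t)\|\le L\omega(r)\le c(1-t)$, we have
$$\|y'+\tau W(y')-y_{t'}\|-ct'\le\|y'-y_t\|-ct .$$
Therefore $g(y'+\tau W(y'))\le g(y')-\tau b(1-t)$. The subgradient inequality now gives
$$\langle\xi,W(y')\rangle\ge b(1-t)-\delta N,$$
which contradicts (3.1) and (3.2). Thus $t=\lambda$. Then $g(y')\ge-b\lambda$, and (3.3) follows from (3.4).

*Step 2.* Put $M=25L^2$. Choose $h_0\le\bar\lambda/2$ with $h_0\big(\|v\|+M(\omega^*(h_0)+1)\big)\le R$. Given $h$ and $\varepsilon$, the definition of $\omega^*$ provides $r>0$ such that
$$\Delta:=r+\frac{h^2\omega(r)^2}{r}\le h(\omega^*(h)+\varepsilon).$$
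Thus $r\le R$ and $h\|v\|+M\Delta\le R$. Put
$$n=\Big\lceil\frac{8Lh\omega(r)}r\Big\rceil,\qquad\lambda_j=\frac h{n-jh},\qquad\bar z_j=z+\frac{jh}n\,v .$$
For $0\le j<n$ we have $\lambda_j\le2h/n\le\bar\lambda$ and $4L\lambda_j\omega(r)\le r$. Starting from $z_0=z$, let $z_{j+1}$ be the point given by Step 1 for $y=z_j$ and $\lambda=\lambda_j$. This is possible as long as $\|z_j-z\|\le R$.

By Assumption C, the map $P(w)=w+W(w)$ takes the same value at $z_j$ and at $z_j+\lambda_jW(z_j)$. Hence
$$\|P(z_{j+1})-P(z_j)\|\le r+L\omega(r).$$
Moreover, $\bar z_{j+1}=(1-\lambda_j)\bar z_j+\lambda_jP(z)$, while $z_{j+1}$ is within $r$ of $(1-\lambda_j)z_j+\lambda_jP(z_j)$. So $d_j=\|z_j-\bar z_j\|$ satisfies
$$d_{j+1}\le d_j+\lambda_j\,j\,(r+L\omega(r))+r\le d_j+2r+2Lh\omega(r).$$
Using $n\le1+8Lh\omega(r)/r$ and $2h\omega(r)\le\Delta$, we obtain for $j\le n$
$$d_j\le2r+18Lh\omega(r)+16L^2\frac{h^2\omega(r)^2}r\le M\Delta .$$
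Thus $\|z_j-z\|\le h\|v\|+M\Delta\le R$, and the construction continues up to $j=n$.

The point $w=z_n$ satisfies the required distance estimate. Finally, $f(z_n)\le f(z)+b\sum_{j<n}\lambda_j$, and $h\le\sum_{j<n}\lambda_j\le h/(1-h)\le h+2h^2$. □

From now on, limits and upper limits as $w\to z$ are taken in $K$ and allow $w=z$.

**LEMMA 3.2.** *Let $f$ be of class $\mu$, let $\eta$ be of class $\omega$, and let Assumption C and Condition T hold. Let $x,z\in K$ and $\theta:K\to\mathbb R$. If $\langle\xi,\eta(x,w)\rangle\le\theta(w)$ for all $w\in K$ and $\xi\in\partial f(w)$, then*
$$f'(z;\eta(x,z))\le\limsup_{w\to z}\theta(w).$$

*Proof.* We may assume that the right side is finite. Take $b>a>\limsup_{w\to z}\theta(w)$ and apply Lemma 3.1.

If $\omega^*=0$, let $\varepsilon\downarrow0$. Lower semicontinuity gives $f(z+hv)\le f(z)+bh+2|b|h^2$ for small $h$.

Otherwise $\omega^*$ is positive, and Condition T excludes the degenerate $\mu$. For small $h$ take $\varepsilon=\omega^*(h)$. With $L'$ the constant of $f$ near $z$,
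$$\frac{f(z+hv)-f(z)}h\le b+2|b|h+2ML'\,\frac{\mu(h\omega^*(h))}h .$$

In both cases $f'(z;v)\le b$, and the assertion follows. □

**THEOREM 3.1.** *Let $\eta$ satisfy Assumption C. Suppose that either*

*(a) $f$ is of class $\mu$, $\eta$ is of class $\omega$, and Condition T holds; or*

*(b) $K$ is open, $f$ is locally Lipschitz, $\eta$ is continuous in its second argument, and $\partial=\partial^c$.*

*Then, for each $\sigma\in\mathbb R$, the following are equivalent:*

1. *$f$ is $\sigma$-invex.*
2. *$\partial f$ is $\sigma$-invariant monotone and Assumption A holds.*
3. *$f$ is $\sigma$-preinvex.*

*Proof.* Assume (a). Fix $x,y\in K$ and put $v=\eta(x,y)$.

(3) ⇒ (1). For $w\in K$ and $0<h\le1$,
$$\frac{f(w+h\eta(x,w))-f(w)}h\le f(x)-f(w)-\sigma(1-h)\|\eta(x,w)\|^2 .$$
Since $\eta(x,w)\to v$ as $w\to y$, we get $f^\uparrow(y;v)\le f(x)-f(y)-\sigma\|v\|^2$. Now use (S1).

(1) ⇒ (3). Put $z_\lambda=y+\lambda v$ and $g(\lambda)=f(z_\lambda)$. Then $\eta(x,z_\lambda)=(1-\lambda)v$. Apply Lemma 3.2 at $z_\lambda$ with the upper semicontinuous function $\theta(w)=f(x)-f(w)-\sigma\|\eta(x,w)\|^2$. For $\lambda<1$ this gives
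$$(1-\lambda)D_+g(\lambda)\le f(x)-g(\lambda)-\sigma(1-\lambda)^2\|v\|^2 .$$
Hence the lower semicontinuous function
$$G(\lambda)=\frac{g(\lambda)-f(x)}{1-\lambda}+\sigma\lambda\|v\|^2$$
has $D_+G\le0$ on $[0,1)$. Lemma 2.2 yields $G(\lambda)\le G(0)$, which is the preinvexity inequality for $\lambda<1$. Lower semicontinuity extends it to $\lambda=1$.

(1) ⇒ (2). Adding the invexity inequalities for $(x,y)$ and $(y,x)$ gives monotonicity. Assumption A is the case $\lambda=1$ of (3).

(2) ⇒ (1). Let $\zeta\in\partial f(y)$. Now put $z_\lambda=y+(1-\lambda)v$ and $g(\lambda)=f(z_\lambda)$, so that $\eta(y,z_\lambda)=-(1-\lambda)v$. For $w\in K$ and $\xi\in\partial f(w)$, monotonicity gives
$$\langle\xi,\eta(y,w)\rangle\le\theta(w):=-\langle\zeta,\eta(w,y)\rangle-\sigma\big(\|\eta(w,y)\|^2+\|\eta(y,w)\|^2\big).$$

Although $\eta$ is not assumed continuous in its first argument, $\theta$ is continuous at $z_\lambda$. Indeed, let $y_w=w+\eta(y,w)\in K$. Assumption C gives
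$$\eta(w,y_w)=-\eta(y,w).\tag{3.5}$$
As $w\to z_\lambda$, we have $y_w\to y$ and $\|\eta(w,y)-\eta(w,y_w)\|\le L\omega(\|y-y_w\|)\to0$. Hence $\eta(w,y)\to(1-\lambda)v$.

Lemma 3.2, applied to $\eta(y,\cdot)$, now gives
$$D_+g(\lambda)\le-\langle\zeta,v\rangle-2\sigma(1-\lambda)\|v\|^2\qquad(0\le\lambda<1).$$
Apply Lemma 2.2 to $g(\lambda)+\lambda\langle\zeta,v\rangle-\sigma(1-\lambda)^2\|v\|^2$, and then use Assumption A:
$$f(y)+\langle\zeta,v\rangle+\sigma\|v\|^2\le f(y+v)\le f(x).$$

Under (b), replace Lemma 3.2 by the standard inequality $f'(z;d)\le\max\{\langle\xi,d\rangle:\xi\in\partial^cf(z)\}$; see Clarke et al. (1998). Only the values $\theta(z_\lambda)$ are then needed. They are as above, because (3.5) with $w=z_\lambda$ gives $\eta(z_\lambda,y)=(1-\lambda)v$ in the last step. □

**REMARK 3.1.** Case (b) recovers Theorem 3.2 of Jabarootian and Zafarani (2006), whose proof passes from the constant $\sigma$ in (2) to $\sigma/2$ in (1). Case (a) asks for a modulus of the kernel and in return admits non-Lipschitz functions.

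**EXAMPLE 3.1.** Let $0<\beta\le\alpha<1$ and $\alpha+\beta>1$. On $\mathbb R^2$ put
$$f(y)=|y_1|^\alpha+y_2,\qquad\eta(x,y)=\big(0,\ f(x)-f(y)-|x_1-y_1|^\beta\big).$$
Assumptions A and C and hypothesis (a) hold. The function $f$ is preinvex, but it is neither convex nor locally Lipschitz.

## 4. Invariant Monotonicity without Invexity

This section proves that Condition T is necessary.

**THEOREM 4.1.** *Suppose that $(\mu,\omega)$ violates Condition T. Then there are a Banach space $X$, a closed invex set $K\subset X$, a kernel $\eta$ of class $\omega$ and a continuous $f:K\to\mathbb R$ of class $\mu$ such that:*

1. *Assumptions A and C hold;*
2. *$\partial^cf$ is invariant monotone;*
3. *$f$ is neither invex nor preinvex.*

*If $\omega(r)=r^\beta$ and $\mu(r)=r^\alpha$ with $0<\beta<1/2$ and $0<\alpha\le1-\beta$, one can take $K=X=L^p([0,1];\mathbb R^2)\times\mathbb R$, where $p=(1-\beta)/\beta$.*

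The set $K$ will be a union of disjoint lines. Let $I=[0,1]$, identify $\mathbb R^2$ with $\mathbb C$, and write $|A|$ for Lebesgue measure. We choose a real Banach space $E$ of functions $I\to\mathbb C$ and a set $\mathcal M\subset E$ in one of two ways.

*Case I (general moduli).* Put $\varphi=\omega^*$. Since Condition T fails, $\varphi$ is positive on $(0,\infty)$. Let $E$ be the Marcinkiewicz space with norm
$$\|q\|=\sup_{|A|>0}\frac{\varphi(|A|)}{|A|}\int_A|q(u)|\,du ,$$
and let $\mathcal M$ consist of the characteristic functions $1_A$ of measurable sets $A\subset I$.

*Case II (powers).* It suffices to treat $\alpha=1-\beta$. Let $E=\mathcal M=L^p$ and $\varphi(h)=h^{1/p}$. Note that $p>1$.

In both cases $E$ embeds continuously in $L^1$, its norm is monotone in $|q|$, and $\|1_A\|=\varphi(|A|)$. In Case I the last identity follows from Lemma 2.1. Let $X=E\times\mathbb R$ with the sum norm.

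Let $\Pi$ be the projection of $\mathbb C$ onto the closed unit disc. For $m\in\mathbb C$ and $s\in\mathbb R$, put
$$\nu(m)=m-\Pi m,\qquad\chi(m)=(1-|m|)^+,\qquad Q_s(m)=sm+i\nu(m).$$
For $m,m'\in\mathcal M$ and $t\in\mathbb R$, define
$$\ell_m(t)=\big(u\mapsto Q_{t-u}(m(u)),\ t\big),\qquad d(m,m')=\int_I|\chi(m(u))-\chi(m'(u))|\,du .$$
Each $\ell_m$ is a line with direction $(m,1)$. Let $K$ be the union of these lines. Below, $C$ denotes constants that may change from line to line.

**LEMMA 4.1.** *The lines $\ell_m$ are pairwise disjoint. The set $K$ is closed, and $K=X$ in Case II. For $y=\ell_m(t)$ and $y'=\ell_{m'}(t')$ in a bounded subset of $K$, the norms $\|m\|,\|m'\|$ are bounded and*
$$\|m-m'\|\le C\omega(\|y-y'\|),\qquad d(m,m')\le C\mu(\|y-y'\|).\tag{4.1}$$

*Proof.* The vectors $sm$ and $i\nu(m)$ are orthogonal, so $|m|\le1+|Q_s(m)|$. This bounds $\|m\|$ and $\|m'\|$. Consequently
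$$\rho:=\|\ell_m(t)-\ell_{m'}(t)\|\le C\|y-y'\|,$$
and it suffices to prove (4.1) with $\rho$ in place of $\|y-y'\|$. Disjointness follows from (4.1).

*Case I.* Let $A=\{m\ne m'\}$ and $h=|A|$. Then $d(m,m')=h$ and $\|m-m'\|=\varphi(h)$. Since $\int_A|t-u|\,du\ge h^2/4$, we have $\rho\ge h\varphi(h)/4$. By (2.1),
$$\varphi(h)\le2\omega(4\rho)\le8\omega(\rho).$$
The failure of Condition T gives $h\le C\mu(h\varphi(h))$ for $0<h\le1$, whence $h\le C\mu(\rho)$. This proves (4.1).

By (4.1), a convergent sequence in $K$ has Cauchy parameters $(m,t)$. Since $\mathcal M$ is closed in $E$, the set $K$ is closed.

*Case II.* We have $Q_s(re^{i\vartheta})=(sr+i(r-1)^+)e^{i\vartheta}$. For $s\ne0$ its absolute value increases strictly from $0$ to $\infty$ with $r$. Thus $Q_s$ is a bijection of $\mathbb C$, and $Q_s^{-1}(q)$ is continuous in $(s,q)$ for $s\ne0$. Together with $|m|\le1+|Q_s(m)|$, this shows that each point of $X$ lies on exactly one line $\ell_m$.

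For two numbers $m\ne m'$ in $\mathbb C$ and $s\neq0$, put
$$\delta=|m-m'|,\qquad\gamma=|\nu(m)-\nu(m')|,\qquad e=|Q_s(m)-Q_s(m')|.$$
Then $|s|\delta\le e+\gamma$. With the real inner product of $\mathbb C$,
$$\langle\nu(m),\Pi m-\Pi m'\rangle\ge\tfrac12|\nu(m)|\,|\Pi m-\Pi m'|^2,$$
and the same holds with $m,m'$ interchanged. Pairing $Q_s(m)-Q_s(m')$ with $i(m-m')$ therefore gives
$$e\delta\ge\langle\nu(m)-\nu(m'),m-m'\rangle\ge\gamma^2+\tfrac12\gamma|\Pi m-\Pi m'|^2 .$$

If $\gamma\ge\delta/2$, then $\delta\le4e$. Otherwise $|\Pi m-\Pi m'|\ge\delta/2$, so $\delta\le4$ and $\gamma\delta\le8e$. In that case $|s|\delta^2\le12e$, and hence $\delta\le3e/h+h/|s|$ for every $h>0$. In either case,
$$\delta\le\frac{4e}h+\min\Big\{4,\frac h{|s|}\Big\}\qquad(0<h\le1).\tag{4.2}$$
Also $\chi(m)=(1-|Q_s(m)|/|s|)^+$, so
$$|\chi(m)-\chi(m')|\le\min\{1,e/|s|\}.\tag{4.3}$$

Return to functions $m,m'$ and put $s=t-u$. Take the $L^p$ norm in (4.2). Integrate (4.3), using Hölder's inequality on $\{|s|>h\}$. Since $p>1$, we obtain
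$$\|m-m'\|\le4\rho/h+Ch^{1/p},\qquad d(m,m')\le2h+C\rho h^{-1/p}.$$
For $0<\rho\le1$, the choice $h=\rho^{p/(p+1)}$ gives the bounds $C\rho^\beta$ and $C\rho^{1-\beta}$. For $\rho>1$ these bounds follow from boundedness, and for $\rho=0$ we have $m=m'$. □

*Proof of Theorem 4.1.* For $y=\ell_m(t)$ and $x=\ell_{m'}(t')$, define
$$f(y)=t+\int_{I\cap(-\infty,t)}\chi(m(u))\,du,\qquad\eta(x,y)=\big(t'-t-d(m,m')\big)\,(m,1).$$
We have $|f(x)-f(y)|\le2|t-t'|+d(m,m')$. Moreover, $d$ is a pseudometric with $d(m,m')\le C\|m-m'\|$. On bounded intervals, $r\le C\omega(r)$ and $r\le C\mu(r)$. So Lemma 4.1 shows that $f$ is continuous and of class $\mu$, and that $\eta$ is of class $\omega$.

(1) Put $\tau=t'-t-d(m,m')$. Then $y+\lambda\eta(x,y)=\ell_m(t+\lambda\tau)$. Thus $K$ is invex, and both identities of Assumption C follow by substitution. Since $f$ has slope at least $1$ along each line,
$$f(y+\eta(x,y))\le f(\ell_m(t'))-d(m,m')\le f(x).$$

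(2) Put $V=(m,1)$. We claim that
$$f^\uparrow(y;-V)\le-1,\qquad f^\uparrow(y;V)\le1.\tag{4.4}$$
Let $w=\ell_{m_1}(t_1)\to y$ and $h\downarrow0$. By Lemma 4.1, $(m_1,1)\to V$. The first inequality follows from $f(w-h(m_1,1))\le f(w)-h$.

For the second, let $m_2(u)=1$ if $t_1<u<t_1+h$ and $|m_1(u)|<1$, and let $m_2(u)=m_1(u)$ otherwise. Then $m_2\in\mathcal M$, $\nu(m_2)=\nu(m_1)$, and $\chi(m_2)=0$ on $I\cap(t_1,t_1+h)$. The point $w'=\ell_{m_2}(t_1+h)$ therefore satisfies
$$f(w')=f(w)+h,\qquad\|w'-w-h(m_1,1)\|\le2h\varphi(h).$$
Hence $(w'-w)/h\to V$, which proves (4.4).

It follows that $\langle\zeta,V\rangle=1$ for every $\zeta\in\partial^cf(y)$. The same argument applies at $x$. For $\xi\in\partial^cf(x)$ we conclude that
$$\langle\zeta,\eta(x,y)\rangle+\langle\xi,\eta(y,x)\rangle=-2d(m,m')\le0 .$$

(3) On the line $\ell_0$ we have $\eta(x,y)=x-y$, and $f$ takes the values $0,2,3$ at $t=0,1,2$. So $f$ is not preinvex.

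The set $\{\ell_m(t):f(\ell_m(t))>t\}$ is non-empty and relatively open in $K$. By density, it contains a point $y=\ell_m(t)$ with a subgradient $\zeta$. For $x=\ell_m(0)$,
$$\langle\zeta,\eta(x,y)\rangle=-t>-f(y)=f(x)-f(y).$$
So $f$ is not invex. □

Theorems 3.1 and 4.1 together give the exact criterion.

**COROLLARY 4.1.** *For a pair $(\mu,\omega)$, the following are equivalent:*

1. *Condition T holds.*
2. *Invexity of $f$, invariant monotonicity of $\partial^cf$ and preinvexity of $f$ coincide whenever $K$ is an open or closed invex subset of a Banach space, $f$ is of class $\mu$, $\eta$ is of class $\omega$, and Assumptions A and C hold.*

**REMARK 4.1.** Given $\alpha<1$, choose $0<\beta<1/2$ with $\beta\le1-\alpha$. Theorem 4.1 then shows that "locally Lipschitz" in Theorem 3.2 of Jabarootian and Zafarani (2006) cannot simply be replaced by "locally $\alpha$-Hölder", even for $K=X$. For $(\alpha,\beta)=(2/3,1/3)$ the space is isomorphic to a Hilbert space. For general moduli our counterexample has a closed domain. We do not decide whether Condition T remains necessary for all moduli when only open domains are admitted.

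## 5. Invexity and Preinvexity in Finite Dimensions

In $\mathbb R^n$ the equivalence of (1) and (3) in Theorem 3.1 survives without Condition T. We combine the computation of Mohan and Neogy (1995) with Brouwer's theorem on invariance of domain: a continuous injective map from an open subset of $\mathbb R^n$ into $\mathbb R^n$ is open.

**THEOREM 5.1.** *Let $K\subset\mathbb R^n$ be open and let $f:K\to\mathbb R$ be lower semicontinuous. Let $\eta$ satisfy Assumption C and be continuous in its second argument. Then, for each $\sigma\in\mathbb R$, $f$ is $\sigma$-invex if and only if it is $\sigma$-preinvex.*

*Proof.* The proof of (3) ⇒ (1) in Theorem 3.1 uses only the continuity of $\eta(x,\cdot)$.

Conversely, let $f$ be $\sigma$-invex. For $x\in K$ and $0<\lambda<1$, put $H(y)=y+\lambda\eta(x,y)$. Assumption C gives
$$y=H(y)-\frac\lambda{1-\lambda}\,\eta(x,H(y)).$$
So $H$ is injective, and it is therefore a homeomorphism of $K$ onto an open subset of $K$. Hence the set $D=\{y\in K:\partial f(H(y))\ne\emptyset\}$ is dense in $K$.

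For $y\in D$, $\xi\in\partial f(H(y))$ and $v=\eta(x,y)$, invexity and Assumption C give
$$f(x)-f(H(y))\ge(1-\lambda)\langle\xi,v\rangle+\sigma(1-\lambda)^2\|v\|^2,$$
$$f(y)-f(H(y))\ge-\lambda\langle\xi,v\rangle+\sigma\lambda^2\|v\|^2 .$$
Their sum with weights $\lambda$ and $1-\lambda$ is the preinvexity inequality for $(x,y,\lambda)$.

Let $\bar f(y)=\limsup_{w\to y}f(w)\in[f(y),+\infty]$. By the density of $D$ and the lower semicontinuity of $f$, for every $y\in K$,
$$f(H(y))\le\lambda f(x)+(1-\lambda)\bar f(y)-\sigma\lambda(1-\lambda)\|\eta(x,y)\|^2 .$$
The right side is upper semicontinuous in $y$, and $H$ is a homeomorphism onto an open set. Taking upper limits, we obtain for all $x,y\in K$ and $0<\lambda<1$
$$\bar f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)\bar f(y)-\sigma\lambda(1-\lambda)\|\eta(x,y)\|^2 .\tag{5.1}$$

The relatively closed sets $\{f\le k\}$, $k\in\mathbb N$, cover $K$. By Baire's theorem, $\bar f$ is finite on a dense subset of $K$. Given $y\in K$, choose $w_k\to y$ with $\bar f(w_k)$ finite. Then choose $\lambda_k\in(0,1)$ with $\lambda_k\to1$ and $(1-\lambda_k)\bar f(w_k)\to0$. Put
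$$y_k=w_k+\lambda_k\eta(y,w_k).$$
Assumption C gives $\eta(y,y)=0$, so $y_k\to y$. Inequality (5.1) for $(y,w_k,\lambda_k)$ gives $\limsup_k\bar f(y_k)\le f(y)$. Applying (5.1) to $(x,y_k,\lambda)$, we conclude that
$$f(H(y))\le\liminf_kf(H(y_k))\le\lambda f(x)+(1-\lambda)f(y)-\sigma\lambda(1-\lambda)\|\eta(x,y)\|^2 .$$
The case $\lambda=0$ is trivial, and $\lambda=1$ follows by lower semicontinuity. □

Assertion (2) of Theorem 3.1 cannot be added to Theorem 5.1. The following example uses tangent lines to Cayley's cubic surface.

**EXAMPLE 5.1.** Let $c(u,v)=(u,\ u^2/2+v,\ u^3/6+uv)$ and $b=\partial c/\partial u$. The map $(u,v,s)\mapsto y=c(u,v)+s\,b(u,v)$ is a homeomorphism of $\mathbb R^3$, with inverse
$$s=(y_1^3-3y_1y_2+3y_3)^{1/3},\qquad u=y_1-s,\qquad v=y_2-u^2/2-su .$$
Regard $s$ and $b$ as functions of $y$, and put $\eta(x,y)=(s(x)-s(y))\,b(y)$. Let $f=0$ on the surface $S=\{s=0\}$ and $f=1$ elsewhere. Then $\eta$ is continuous, $f$ is lower semicontinuous, and Assumptions A and C hold.

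Off $S$ we have $\partial^cf=\{0\}$. For $y\in S$, the curves $u\mapsto c(u,v)$ show that $f^\uparrow(y;\pm b(y))\le0$. Thus $\langle\zeta,\eta(x,y)\rangle=0$ for all $x,y$ and $\zeta\in\partial^cf(y)$. So $\partial^cf$ is invariant monotone. The invexity inequality fails for $x\in S$ and $y\notin S$.

**REMARK 5.1.** We leave open whether assertion (2) can be added to Theorem 5.1 when $f$ is continuous.

## 6. An Application

Lemma 3.2 also connects Minty's variational-like inequality with the minimization of $f$ over $K$. Compare Theorem 6.1 of Jabarootian and Zafarani (2006) and, for $\eta(x,y)=x-y$, Theorem 2.1 of Lassonde (2013).

**THEOREM 6.1.** *Let $f$ be of class $\mu$, let $\eta$ be of class $\omega$, and let Assumptions A and C and Condition T hold. If $x\in K$ satisfies*
$$\langle\xi,\eta(x,w)\rangle\le0\quad\text{for all }w\in K\text{ and }\xi\in\partial f(w),\tag{6.1}$$
*then $x$ minimizes $f$ over $K$. If $f$ is invex, every minimizer satisfies (6.1).*

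*Proof.* Let $y\in K$, $v=\eta(y,x)$ and $z_\lambda=x+(1-\lambda)v$. Then $\eta(x,z_\lambda)=-(1-\lambda)v$. Lemma 3.2 with $\theta=0$ shows that $\lambda\mapsto f(z_\lambda)$ has non-positive lower right Dini derivative on $[0,1)$. By Lemma 2.2 and Assumption A,
$$f(x)\le f(x+v)\le f(y).$$
Conversely, if $f$ is invex and $x$ is a minimizer, then $\langle\xi,\eta(x,w)\rangle\le f(x)-f(w)\le0$. □
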